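# Derivative-Free Control with Logarithmic Dependence on Conditioning: The Price of Stability in Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear quadratic regulator when a rollout reveals only its total cost, with the states and the noise hidden. Known guarantees for this oracle are polynomial in the cost of the initial policy and in other measures of conditioning. We show that this dependence can be made logarithmic. For every controllable system with $m$ states, $k$ controls and condition number $\kappa$, an algorithm with polynomial computation finds a policy within a factor $1+\epsilon$ of optimal from $\mathrm{poly}(m,k)\cdot\widetilde{\mathcal O}(1/\epsilon+\log\kappa)$ one-point evaluations. Both terms are necessary, up to $\log\log\kappa$ factors. The algorithm deliberately tries unstable policies, and this cannot be avoided. Any method that queries only stabilizing policies needs $\Omega(\kappa/\log\kappa)$ evaluations, already in dimension three and at constant accuracy.

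## 1 Introduction

The linear quadratic regulator (LQR) is the standard test problem for model-free reinforcement learning in continuous spaces. Malik et al. [15] formulated it as a zero-order problem. The learner proposes a linear policy, the system is run once under hidden randomness, and the total cost is reported. This oracle was designed to rule out model building, and its sample complexity is the number of rollouts.

They proved that random search needs $\widetilde{\mathcal O}(1/\epsilon^2)$ rollouts and conjectured that this rate is sharp. Their prefactor is polynomial in several curvature parameters, which they bound by polynomials in the initial cost and the norms of the problem data. Their simulations suggested that this prefactor is loose. They left open its true size, as well as lower bounds for the oracle.

The prefactor can dominate everything else. If the transition matrix is twice a shift matrix, the zero policy is stable but its cost is exponential in the dimension. More generally, the bounds are exponential in the number of bits that describe the instance. This raises the following question: *must the number of rollouts grow polynomially with the conditioning of the problem?* We show that the answer depends on whether the learner may destabilize the system.

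**Related work:** Fazel et al. [7] gave the first global guarantee for zero-order policy search in LQR. After [15], faster rates were obtained from richer feedback. Mohammadi et al. [16] need $\mathcal O(\log(1/\epsilon))$ two-point evaluations, and Li and Xie [14] give high-probability guarantees with two-point estimates. Neshaei Moghaddam et al. [17] need $\widetilde{\mathcal O}(1/\epsilon)$ rollouts, but they observe states and perturb individual controls. All of these bounds are polynomial in the conditioning, and we know of no published exception for the oracle studied here. Tu and Recht [20] separate particular model-free and model-based algorithms. Tsiamis et al. [19] prove exponential lower bounds on the number of observed transitions, which is a different resource.

Our proofs use several earlier ideas:

- Learning about a plant by raising a gain until instability goes back to Ziegler and Nichols [22].
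- The simplex that we recover is the convex hull of the stable polynomials, found by Fam and Meditch [6].
- Kayal [12] used the Lie algebra of a polynomial to undo an unknown linear change of variables, and Cahill et al. [5] estimate Lie algebras from sampled tangent spaces.
- We also use Heymann's reduction to a single input [11], the semidefinite formulation of LQR [3], a frequency-domain argument in the spirit of Willems [21], and the barycentric spanners of Awerbuch and Kleinberg [2].

**Our contributions.** We determine the dependence of the one-point query complexity on the conditioning, up to doubly logarithmic factors. We also prove an exponential separation between methods that preserve stability and methods that do not.

**Main Theorem (informal).** *Any controllable linear quadratic system with condition number $\kappa$ can be solved to relative accuracy $\epsilon$ from $\mathrm{poly}(m,k)\cdot\widetilde{\mathcal O}(1/\epsilon+\log\kappa)$ noisy rollout costs. A method that never destabilizes the system needs $\widetilde\Omega(\kappa)$ of them in the worst case.*

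The coefficient of $1/\epsilon$ depends only on the dimensions, the confidence level and the kurtosis of the noise. The mechanism is that noise can hide small changes in the cost, but cannot hide whether the cost is finite. Bisection therefore locates the boundary of the stabilizing set with exponential precision, and we show how to compute the dynamics from polynomially many boundary points.

## 2 Background and problem set-up

### 2.1 Optimal control background

States $s_t\in\mathbb R^m$ and controls $a_t\in\mathbb R^k$ obey $s_{t+1}=As_t+Ba_t+z_t$. A rollout of the policy $a_t=-Ks_t$ has cost
$$Y=\sum_{t\ge0}\gamma^t\,(s_t^\top Qs_t+a_t^\top Ra_t),$$
where $Q,R\succ0$. All of $A,B,Q,R$ are unknown. We treat both noise models of [15].

- Under *random initialization*, $s_0\sim\mathcal D$, $z_t=0$ and $\gamma\le1$.
- Under *noisy dynamics*, $s_0=0$, the $z_t\sim\mathcal D$ are independent, and $\gamma<1$.

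The distribution $\mathcal D$ has mean zero and identity covariance. We assume that $\mathbb E_{s\sim\mathcal D}\langle s,w\rangle^4\le\nu\|w\|^4$ for all $w$, with $\nu\ge3$ known. This covers Gaussian noise and the bounded noise of [15].

Replace $(A,B)$ by $\sqrt\gamma\,(A,B)$, and under noisy dynamics also multiply $(Q,R)$ by $\gamma/(1-\gamma)$. By [15, Lemma 4], the expected cost $\mathcal C(K)=\mathbb E Y$ then has the same form in both models. Write $A_K=A-BK$, and call $K$ *stable* if the spectral radius satisfies $\rho(A_K)<1$. Unstable policies have $\mathcal C(K)=\infty$. For stable ones,
$$\mathcal C(K)=\langle M,W_K\rangle,\qquad M=\begin{bmatrix}Q&0\\0&R\end{bmatrix},\qquad W_K=\begin{bmatrix}I\\-K\end{bmatrix}X_K\begin{bmatrix}I\\-K\end{bmatrix}^{\top},$$
where $X_K=\sum_{t\ge0}A_K^t(A_K^t)^\top$. Let $K^*$ be the optimal policy and $\mathcal C^*$ its cost. A stable policy $K_0$ is given.

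**Definition 1 (Condition number).** An instance has condition number at most $\kappa\ge2$ if each of
$$\|A\|,\ \|B\|,\ \|M\|,\ \|M^{-1}\|,\ \mathcal C(K_0),\ \ 1/\sigma_m\big([B,AB,\dots,A^{m-1}B]\big)$$
is at most $\kappa$. Here $\sigma_m$ denotes the $m$-th largest singular value.

The learner knows such a bound $\kappa$. For a controllable instance with rational entries, $\log\kappa$ is at most polynomial in the bit length of the instance.

### 2.2 Stochastic zero-order oracle in LQR

A query at $K$ returns a fresh copy of $Y\in[0,\infty]$ and nothing else. In particular, the initial state is not revealed.

**Lemma 1.** *If $K$ is stable, then $\mathbb EY^2\le\nu\,\mathcal C(K)^2$. Otherwise $\mathbb P\{Y=\infty\}\ge1/(4\nu)$.*

*Proof.* The cost $Y_H$ of the first $H$ steps is a sum of squares of linear forms in independent noise vectors. Each form has kurtosis at most $\nu$, so $\mathbb EY_H^2\le\nu(\mathbb EY_H)^2$ by Cauchy–Schwarz. The Paley–Zygmund inequality gives $\mathbb P\{Y_H\ge\mathbb EY_H/2\}\ge1/(4\nu)$. Now let $H\to\infty$. ∎

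This gives two subroutines, each correct with probability $1-\delta'$:

- $\mathsf{Stable}(K)$ decides stability from $\mathcal O(\nu\log(1/\delta'))$ queries.
- $\mathsf{Cost}(K,\alpha)$ takes a median of means of $\mathcal O(\nu\alpha^{-2}\log(1/\delta'))$ queries and returns $\hat c$ with $|\mathcal C(K)-\hat c|\le\alpha\hat c$.

## 3 Main results

Throughout, $c$ and $C$ denote universal constants, and $d=\binom{m+1}2+\binom{k+1}2$ is the number of parameters in $(Q,R)$.

### 3.1 The algorithm

The algorithm learns the dynamics from stability tests and then learns the cost by regression. Sections 4.2 and 4.3 specify the steps.

**Algorithm 1 (Boundary search and regression).**

1. Restrict to a random $m$-dimensional affine family of policies near $K_0$. Its stable members are bounded by at most three algebraic hypersurfaces, which we call *walls*.
2. Find a line that avoids the walls found so far. Bisect along it to reach a new wall, and measure normals of that wall. Repeat until all walls are known.
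3. Compute the linear vector fields tangent to all walls, and read off the dynamics from their eigenvectors.
4. Using this model, select at most $d$ policies whose costs determine the relevant costs up to small relative error.
5. Measure these costs, fit $(Q,R)$, and return the optimal policy of the fitted problem.

### 3.2 Convergence guarantees

**Theorem 1.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1/4]$ and $\Lambda=\kappa/(\epsilon\delta)$. On every instance with condition number at most $\kappa$, in either noise model, Algorithm 1 returns a policy satisfying*
$$\mathcal C(\widehat K)\le(1+\epsilon)\,\mathcal C^*$$
*with probability at least $1-\delta$. The number of one-point queries is at most*
$$\frac{C\nu d^3}{\epsilon}\log\frac d\delta\;+\;\nu\,\mathrm{poly}(m,k)\,\log\Lambda\cdot\log\frac{\log\Lambda}{\delta}.$$
*Apart from averaging observations, the algorithm uses $\mathrm{poly}(m,k,\log\Lambda)$ arithmetic operations.*

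### 3.3 Lower bounds and consequences

Both lower bounds use random initialization with $\gamma=1$ and $\mathcal D=\mathcal N(0,I)$. They apply to all randomized adaptive algorithms that make at most $N$ queries.

**Theorem 2 (The price of stability).** *Let $m=k=3$ and $\kappa\ge C$. Suppose that on every instance with condition number at most $\kappa$, an algorithm*

*(i) returns $\widehat K$ with $\mathcal C(\widehat K)\le\frac54\mathcal C^*$ with probability at least $3/4$, and*

*(ii) queries only stable policies with probability at least $3/4$.*

*Then $N\ge c\,\kappa/\log\kappa$.*

**Theorem 3.** *Let $m=1$, $k=2$, $\kappa\ge C$ and $\epsilon\le1/100$. Suppose that on every instance with condition number at most $\kappa$, an algorithm returns a $(1+\epsilon)$-optimal policy with probability at least $3/4$. Then*
$$N\ge c\Big(\frac1\epsilon+\frac{\log\kappa}{\log\log\kappa}\Big).$$

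| Queries allowed | Upper bound | Lower bound |
|---|---|---|
| Stable policies only | $\mathrm{poly}(\kappa)\,\widetilde{\mathcal O}(\epsilon^{-2})$ [15] | $\widetilde\Omega(\epsilon^{-1}+\kappa)$ |
| All linear policies | $\widetilde{\mathcal O}(\epsilon^{-1}+\log\kappa)$ | $\widetilde\Omega(\epsilon^{-1}+\log\kappa)$ |

**Table 1.** Worst-case one-point query complexity in bounded dimension.

**Dependence on $\epsilon$:** The optimal rate is $1/\epsilon$. The rate $1/\epsilon^2$ conjectured in [15] is therefore not a limit of the oracle in either noise model.

**Dependence on dimension:** The leading term is $\widetilde{\mathcal O}(\nu(m+k)^6/\epsilon)$, with no further dimension dependence hidden in system constants. The polynomial in the second term has a large degree, which we have not optimized.

**Dependence on curvature parameters:** In the instances behind Theorem 2, $\sigma_{\min}(Q)=1$ and $\mathcal C(K_0)=\Theta(\kappa)$. The method of [15] keeps its queries stable, so no sharper analysis can remove its polynomial dependence on conditioning. Theorem 2 also separates cost feedback from state feedback. With states visible, $m+k$ transitions under small perturbations of $K_0$ reveal $(A,B)$ exactly, and the obstruction disappears.

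## 4 Proofs of main results

### 4.1 Proof of Theorem 1

Bisection makes precision cheap, so crude bounds suffice. We use the following conventions.

- A quantity is *tame* if its norm is at most $\Lambda^{\mathrm{poly}(m,k)}$. A positive number is a *margin* if its reciprocal is tame. The polynomials are universal, so the algorithm may use these bounds.
- $\mathcal O^*(\eta)$ denotes a quantity bounded by $\eta$ times a tame factor that does not depend on $\eta$.
- *With high probability* means that the failure probability can be made smaller than any prescribed margin by shrinking the margins in the conclusion.

We need three standard facts.

**(F1)** $\mathcal C(K)$ is tame if and only if $K$ is tame and $1-\rho(A_K)$ is a margin. One direction follows from $\operatorname{tr}W_K\le\kappa\,\mathcal C(K)$, $X_K\succeq I$ and $\operatorname{tr}X_K\ge1/(1-\rho(A_K)^2)$. The other follows from Cramer's rule and Parseval's identity.

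**(F2)** If $\mathcal C(K)$ is tame, then changing $(A,B,K)$ by a sufficiently small margin $\eta$ preserves stability and changes $W_K$ by $\mathcal O^*(\eta)$. Indeed, the map $X\mapsto X-A_KXA_K^\top$ has an inverse of norm $\|X_K\|$.

**(F3)** Let $h\neq0$ be a real polynomial whose degree $n$ and number of variables $n'$ are $\mathrm{poly}(m,k)$. Let $\|h\|$ be its largest coefficient in absolute value. For any ball $\Omega$ of tame radius about the origin and any margin $\lambda$, there is a margin $\tau$ such that
$$\operatorname{vol}\{\theta\in\Omega:|h(\theta)|\le\tau\|h\|\}\le\lambda.$$
This follows from the Brudnyi–Ganzburg inequality [4], which states that $\sup_\Omega|h|\le(4n'\operatorname{vol}\Omega/\operatorname{vol}E)^n\sup_E|h|$ for measurable $E\subseteq\Omega$.

The theorem follows from two propositions. Both assume that the subroutines answer correctly.

**Proposition 1.** *Fix any margin $\eta_0$. Using $\mathrm{poly}(m,k)\log\Lambda$ calls to $\mathsf{Stable}$ and $\mathsf{Cost}(\cdot,1/2)$, one can compute with high probability a pair $(\widehat A,\widehat B)$ within $\eta_0$ of $(A,B)$ or of $(-A,-B)$.*

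**Proposition 2.** *Given such a pair with $\eta_0$ a sufficiently small margin, one can compute with high probability a $(1+\epsilon)$-optimal policy. This takes $\mathcal O(d\log(d\Lambda))$ calls to $\mathsf{Cost}(\cdot,c/d)$ and at most $d$ calls to $\mathsf{Cost}(\cdot,c\sqrt\epsilon/d)$.*

Run the last $d$ calls with $\delta'=\delta/(4d)$, and all other calls with $\delta'=\delta/(\mathrm{poly}(m,k)\log\Lambda)$. A union bound gives the success probability and the query count in Theorem 1. Appendix C accounts for the computation. ∎

Both propositions use a quantitative form of Heymann's lemma, proved in Appendix B.

**Lemma 2.** *Draw $(K,u)\in\mathbb R^{k\times m}\times\mathbb R^k$ uniformly from a ball whose center is tame and whose radius is a margin at most $1$. Set $b=Bu$. With high probability, $[b,A_Kb,\dots,A_K^{m-1}b]$ has a tame inverse.*

For such a pair, write $\chi(z)=\det(zI-A_K)$ and
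$$g(z)=\operatorname{adj}(zI-A_K)\,b=\sum_{j<m}g_jz^j.$$
The vectors $g_j$ are a unit triangular transformation of the vectors $A_K^jb$, so they form a basis with tame inverse. Replacing $K$ by $K+ul^\top$ leaves $g$ unchanged and changes the characteristic polynomial to
$$\chi(z)+l^\top g(z).\tag{1}$$

### 4.2 Proof of Proposition 1

Apply Lemma 2 in a small ball around $(K_0,0)$ to obtain $(K_1,u)$ with $\mathcal C(K_1)$ tame. It suffices to recover $(A_{K_1},b)$ up to sign. To see this, repeat the procedure with $u+te_i$ for each $i\le k$, where $t$ is a margin small enough to preserve the conclusion of Lemma 2 and to ensure $t\|B\|\le\|b\|/4$. The estimates of $b$ then align the signs, their differences give the columns of $B$, and $A=A_{K_1}+BK_1$.

Let $\eta$ be the working precision. It is a margin chosen last, and no other margin depends on it.

#### 4.2.1 The stabilizing set as a cone

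Let $\mathcal P$ be the space of real polynomials $p(\zeta)=\sum_{j\le m}p_j\zeta^j$. Let $\mathcal H\subset\mathcal P$ be the open connected cone of polynomials with all coefficients positive and all roots in the open left half-plane. For $x=(x_0,l)\in\mathbb R^{m+1}$, define
$$(Tx)(\zeta)=2^{-m}(1-\zeta)^m\big[x_0\chi(z)+l^\top g(z)\big],\qquad z=\frac{1+\zeta}{1-\zeta}.$$
The linear map $T$ and its inverse are tame, and $(Tx)(1)=x_0$. If $x_0=1$ and the closed loop of $K_1+ul^\top$ has eigenvalues $\lambda_i$, then
$$Tx=\prod_{i=1}^m\frac{(1-\lambda_i)+(1+\lambda_i)\zeta}{2}.\tag{2}$$
Hence $x$ lies in $\mathcal S=T^{-1}\mathcal H$ exactly when $x_0>0$ and $K_1+ul^\top/x_0$ is stable. So $\mathsf{Stable}$ decides membership in $\mathcal S$.

The map $T$ determines $\chi$ and $g$. These determine $b=g_{m-1}$, and they determine $A_{K_1}$ through $(zI-A_{K_1})g(z)=\chi(z)b$. Errors are amplified by a tame factor. By (2), reversing the order of the coefficients of $Tx$ corresponds to negating $(A_{K_1},b)$. Our task is thus to find the *vertices* $T^{-1}\zeta^0,\dots,T^{-1}\zeta^m$, listed in this order or its reverse.

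Write $p(\zeta)=p_{\rm ev}(\zeta^2)+\zeta\,p_{\rm od}(\zeta^2)$. For $m\ge2$, let $F(p)$ be the resultant of $p_{\rm ev}$ and $p_{\rm od}$, with formal degrees $\lfloor m/2\rfloor$ and $\lfloor(m-1)/2\rfloor$. It is an integer form of degree $m-1$ that is irreducible over $\mathbb C$ [9]. Orlando's formula [8, Ch. XV] states that
$$|F(p)|=|p_m|^{m-1}\prod_{i<j}|\zeta_i+\zeta_j|,$$
where the $\zeta_i$ are the roots of $p$. We fix the sign so that $F>0$ on $\mathcal H$.

The *walls* are the forms $p_0$, $p_m$ and, if $m\ge2$, $F$. Let $D$ be their product. In the notation of (2),
$$|D(Tx)|=2^{-m(m+3)/2}\prod_{i\le j}|1-\lambda_i\lambda_j|.\tag{3}$$

Each wall $G$ has a polynomial parametrization $\psi_G:\mathbb R^m\to\{G=0\}$. For $p_0$ and $p_m$ we use the remaining coefficients. For $F$ we use
$$\psi_F(w,q)=\big(w+(1-w)\zeta^2\big)\,q(\zeta),\qquad\deg q\le m-2.$$
For a set $J$ of walls, let $\mathfrak g_J$ be the space of linear maps $Z:\mathcal P\to\mathcal P$ such that $\nabla G(p)^\top Zp$ vanishes on the image of $\psi_G$ for every $G\in J$. These are the linear vector fields tangent to the walls in $J$. We write $\mathfrak h_J=T^{-1}\mathfrak g_JT$, $\widetilde G=G\circ T$ and $\widetilde D=D\circ T$.

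The next two lemmas are proved in Appendix A.

**Lemma 3.**

*(a) Every tame point of $\partial\mathcal H$ equals $\psi_G(\theta)$ for some wall $G$ and some tame $\theta$. A polynomial vanishes on the image of $\psi_G$ if and only if $G$ divides it.*

*(b) If $m\ge3$ and $F\in J$, then $\dim\mathfrak g_J\le12$.*

*(c) If $J$ omits a wall, then $\mathfrak g_J$ contains some $Z\ne0$ with $Z^2=0$.*

*(d) If $J$ contains all walls, then $\mathfrak g_J$ consists of diagonal matrices and contains $\operatorname{diag}(0,1,\dots,m)$. For each of its elements, $Z_{j+2,j+2}-Z_{jj}$ does not depend on $j$.*

**Lemma 4.** *Consider a segment $\{x+\xi+tv:|t|\le t_{\max}\}$, where $x$ and $t_{\max}$ are tame, $\|v\|=1$, and $\xi$ is uniform in a ball whose radius is a margin at most $1$. There is a margin $\tau$ such that each of the following holds with high probability.*

*(a) Fix a wall $G$ and a nonzero polynomial $h$ of degree $\mathrm{poly}(m,k)$. Every tame $\theta$ with $T^{-1}\psi_G(\theta)$ on the segment satisfies $|h(\theta)|\ge\tau\|h\|$.*

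*(b) Every point $y\in\partial\mathcal S$ on the segment satisfies $|\partial_v\widetilde D(y)|\ge\tau$.*

#### 4.2.2 Finding all the walls

Let $x^\circ=(1,0)$. By (3) and (F1), $\widetilde D(x^\circ)$ is a margin. Since $\widetilde D$ vanishes on $\partial\mathcal S$, there is a margin $r_0$ such that the ball of radius $r_0$ around $x^\circ$ lies in $\mathcal S$, and every $\widetilde G$ is at least a margin on it.

We proceed in rounds. Let $J$ be the set of walls found so far, initially empty. The algorithm does not know which walls these are. It holds the following data, each with error $\mathcal O^*(\sqrt\eta)$:

- a unit normal at one point of each wall in $J$;
- the orthogonal projector onto $\mathfrak h_J$, represented by a subspace $\widehat{\mathfrak h}$ of the same dimension.

Each round adds one wall, so there are two rounds if $m=1$ and three otherwise.

**Step 1: a line that avoids the known walls.** Fix a tame $t_{\max}$ with the following property: for every unit vector $v$ and every $x$ within $r_0$ of $x^\circ$, one of $T(x\pm t_{\max}v)$ has a negative coefficient. We find a point $x$ within $r_0/2$ of $x^\circ$ and a unit vector $v$ such that
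$$\widetilde G(x+tv)=\widetilde G(x)+\mathcal O^*(\eta^{1/4})\qquad\text{for all }G\in J,\ |t|\le t_{\max}.\tag{4}$$

If $\dim\widehat{\mathfrak h}>12$, then $m\ge3$, and by Lemma 3(b) all walls in $J$ are linear. Take $x=x^\circ$ and any $v$ orthogonal to the recorded normals.

Otherwise, minimize $\|\widehat Z^2\|_F$ over unit elements $\widehat Z\in\widehat{\mathfrak h}$, to accuracy $\sqrt\eta$. By Lemma 3(c), there is $Z\in\mathfrak h_J$ with
$$\|Z-\widehat Z\|+\|Z^2\|=\mathcal O^*(\sqrt\eta).$$
Choose $x$ among the points $x^\circ\pm r_0e_i/2$ so that $\|\widehat Zx\|$ is a margin, and set $v=\widehat Zx/\|\widehat Zx\|$.

For $G\in J$, Lemma 3(a) gives $\nabla\widetilde G(x')^\top Zx'=c_G\widetilde G(x')$ for all $x'$ and some constant $c_G$. Therefore $\widetilde G(e^{tZ}x)=e^{c_Gt}\widetilde G(x)$. The number $c_G$ is an eigenvalue of the action of $Z$ on forms of degree $\deg G$. It is thus a sum of $\deg G$ eigenvalues of $Z$, and so $c_G=\mathcal O^*(\eta^{1/4})$. Finally, $e^{tZ}x=x+t\widehat Zx+\mathcal O^*(\sqrt\eta)$ for tame $t$. This proves (4).

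**Step 2: a point on a new wall.** Translate the segment by a random $\xi$ as in Lemma 4. Take the radius small enough that $x+\xi$ stays within $r_0$ of $x^\circ$ and the walls in $J$ remain positive along the segment. The midpoint lies in $\mathcal S$ and at least one endpoint does not. Bisection returns a point $\hat y$ within $\eta$ of some $y\in\partial\mathcal S$ on the segment.

By Lemma 4(b), $|\partial_v\widetilde D(y)|\ge\tau$. Hence exactly one wall $G$ vanishes at $y$, and the others are at least a margin there. This wall is not in $J$, and we add it.

**Step 3: normals.** Consider the convex set
$$\mathcal U=\{\hat y+\xi+tv:\|\xi\|\le2r_2,\ |t|\le r_1\}.$$
Choose a small margin $r_1$, and then a smaller margin $r_2$, so that:

- $|\partial_v\widetilde D|\ge\tau/2$ on $\mathcal U$;
- no wall other than $G$ vanishes on $\mathcal U$;
- $\widetilde D$ has opposite signs on the two end balls $t=\pm r_1$.

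The set $\mathcal U\cap\{\widetilde D>0\}$ is connected, meets $\mathcal S$ and avoids $\partial\mathcal S$. It therefore equals $\mathcal U\cap\mathcal S$.

For each $\xi$ there is a unique crossing time $t(\xi)$, which bisection evaluates to accuracy $\eta$. By the implicit function theorem, $t(\cdot)$ has tame second derivatives, and $-\nabla t=\nabla\widetilde G/\partial_v\widetilde G$ at the crossing point. Finite differences with step $\sqrt\eta$ give this normal vector with error $\mathcal O^*(\sqrt\eta)$. We do this for $(m+1)^2$ independent uniform shifts with $\|\xi_j\|\le r_2$, and obtain crossing points $y_j$ and normals $n_j$.

**Step 4: tangent fields.** Stack the functionals $Z\mapsto n_j^\top Zy_j$ from all rounds so far into a matrix. We claim that with high probability its kernel is $\mathfrak h_J$ and its nonzero singular values are at least a margin. Given the claim, thresholding the singular values of the computed matrix produces the new $\widehat{\mathfrak h}$ with error $\mathcal O^*(\sqrt\eta)$.

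To prove the claim, write $Ty_j=\psi_G(\theta_j)$ with $\theta_j$ tame. After rescaling the rows and conjugating $Z$ by $T$, the rows become
$$Z\mapsto\nabla G(\psi_G(\theta_j))^\top Z\,\psi_G(\theta_j).$$
Both operations are tame and have tame inverses. The kernel of this matrix always contains $\mathfrak g_J$. It equals $\mathfrak g_J$ for some choice of the $\theta_j$, since each wall has as many rows as the matrix has columns. So some minor of order $\operatorname{codim}\mathfrak g_J$ is a nonzero integer polynomial in $(\theta_1,\theta_2,\dots)$. Fix one such minor for each of the at most 15 ordered lists of walls.

Substitute the sampled values one at a time. At step $j$, view the current polynomial as a polynomial in the later variables. Apply Lemma 4(a) to its coefficient $h(\theta_j)$ of largest norm. The norm decreases by at most a fixed margin at each of the at most $3(m+1)^2$ steps. Hence the value of the minor is at least a margin. Since all entries are tame, the claim follows.

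#### 4.2.3 Recovering the vertices

Once all walls are known, draw a uniformly random unit element of $\widehat{\mathfrak h}$. By Lemma 3(d), it is within $\mathcal O^*(\sqrt\eta)$ of a matrix whose eigenvectors are the vertices. Each difference of two eigenvalues is a linear functional on $\mathfrak h_J$. Its norm is at least a margin, because the tame matrix $T^{-1}\operatorname{diag}(0,\dots,m)T$ lies in $\mathfrak h_J$. So with high probability the eigenvalues are separated by a margin.

Normalizing the eigenvectors to have $x_0=1$ gives the vertices with error $\mathcal O^*(\sqrt\eta)$, in an unknown order. It remains to order them. For $m=1$ there is nothing to do.

**Ordering for $m\ge3$.** For each ordered triple of vertices, use least squares to find an element of $\widehat{\mathfrak h}$ with eigenvalues $0,1,2$ on that triple. Keep it if its eigenvalues round to a labeling of the vertices by $0,\dots,m$. By Lemma 3(d), an element of $\mathfrak g_J$ is determined by its first three diagonal entries, with tame conditioning. So the true labeling is among these at most $(m+1)^3$ candidates.

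Let $f_\pm(i)=i^2\pm2m^2i$. To test a candidate, give the vertex labeled $i$ the weight $4^{-f_\pm(i)}$, and check that both weighted sums lie in $\mathcal S$. We use two classical facts.

- A polynomial with positive coefficients satisfying $p_j^2>4p_{j-1}p_{j+1}$ has only real roots [13]. It therefore lies in $\mathcal H$.
- Every $p\in\mathcal H$ satisfies $p_jp_{j+3}\le p_{j+1}p_{j+2}$, because its Hurwitz matrix is totally nonnegative [1].

The true labeling passes, since it has $p_j^2/(p_{j-1}p_{j+1})=16+\mathcal O^*(\sqrt\eta)$. Now suppose that a candidate passes, and let $\sigma_j$ be the label it gives to $T^{-1}\zeta^j$. The second fact and integrality give
$$f_\pm(\sigma_j)+f_\pm(\sigma_{j+3})\ge f_\pm(\sigma_{j+1})+f_\pm(\sigma_{j+2})\qquad(0\le j\le m-3).$$
Using both signs forces $\sigma_j+\sigma_{j+3}=\sigma_{j+1}+\sigma_{j+2}$. The quadratic terms then force $\sigma_{j+1}$ and $\sigma_{j+2}$ to lie between $\sigma_j$ and $\sigma_{j+3}$.

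Thus the increments $\sigma_{j+1}-\sigma_j$ have period two, and for $j\le m-3$ they have the sign of $\sigma_2-\sigma_0$. If $m\ge4$, the labeling is monotone and we are done. If $m=3$, we have identified the two end vertices.

**The cases $m=2,3$.** Here we also use the size of the cost. For a stable policy in our family, Parseval's identity expresses $\operatorname{tr}X_K$ as the mean of $\|\operatorname{adj}(zI-A_K)\|_F^2/|\det(zI-A_K)|^2$ over the unit circle. The numerator is tame, and it is at least the margin $\|g(z)\|^2/\|b\|^2$. Changing variables shows that $\mathcal C(K)$ is within a tame factor of
$$\frac1\pi\int_{\mathbb R}\frac{1+\omega^{2m-2}}{|p(i\omega)|^2}\,d\omega=\begin{cases}\dfrac1{p_0p_1}+\dfrac1{p_1p_2},&m=2,\\[2ex]\dfrac{p_2/p_0+p_1/p_3}{p_1p_2-p_0p_3},&m=3,\end{cases}$$
where $p=Tx$ and $x_0=1$. Let $t$ be a small margin.

For $m=2$, give one vertex weight $1$ and the other two weight $t$. The integral has order $t^{-1}$ if the first vertex is the middle one, and order $t^{-2}$ otherwise.

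For $m=3$, give the ends weights $t^2$ and $1$, and the inner vertices weights $t$ and $1$. The integral has order $t^{-3}$ if the vertices with weights $t^2$ and $t$ are adjacent, and order $t^{-2}$ otherwise.

For small enough $t$, calls to $\mathsf{Cost}(\cdot,1/2)$ distinguish these alternatives, which fixes the order up to reversal. In total we have used $\mathrm{poly}(m,k)$ bisections, each with $\mathrm{poly}(m,k)\log\Lambda$ steps. This proves Proposition 1. ∎

### 4.3 Proof of Proposition 2

Negating $(A,B)$ changes no cost. Moreover, every policy that we query or return has tame cost in the model $(\widehat A,\widehat B,Q,R)$, and so does $K^*$. By (F2), the true and model costs of these policies agree to relative error $\mathcal O^*(\eta_0)$. After doubling $\kappa$ and halving $\epsilon$ and the requested tolerances, we may therefore assume that $(A,B)$ is known exactly.

Split matrices into state and control blocks, and define the convex set
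$$\mathcal W=\Big\{W\succeq0:\ W_{ss}=I+[A\ B]\,W\,[A\ B]^\top,\ \operatorname{tr}W\le\kappa^4\Big\}.$$
It contains the covariances of many policies that the oracle does not accept, such as those that inject noise. The next lemma, proved in Appendix B, lets us replace them by linear policies.

**Lemma 5.** *Let $E$ be a tame symmetric matrix, and let $W\in\mathcal W$ be such that $\langle E,W\rangle$ is a margin. With high probability, one can compute a policy $K$ of tame cost with $\langle E,W_K\rangle>0$.*

**Choosing the design.** Set
$$\alpha=\frac1{50d},\qquad\beta=\frac{\sqrt\epsilon}{168d},\qquad\lambda=\frac{\beta}{\kappa\sqrt{m+k}}.$$
Let $\phi(W)=\operatorname{diag}(W_{ss},W_{aa})$. We maintain a basis $\Phi_1,\dots,\Phi_d$ of the block-diagonal symmetric matrices, together with numbers $y_i$ such that $|\langle M,\Phi_i\rangle-y_i|\le\alpha$. Initially the $\Phi_i$ are $\lambda$ times an orthonormal basis and $y_i=0$. These initial elements have error at most $\beta$.

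Define coordinates $c(W)$ by $\phi(W)=\sum_ic_i(W)\Phi_i$. In each round, find a block-diagonal $\widehat M$ with $\kappa^{-1}I\preceq\widehat M\preceq\kappa I$ and $|\langle\widehat M,\Phi_i\rangle-y_i|\le\alpha$ for all $i$. The true $M$ is feasible, and for every $W$,
$$|\langle\widehat M-M,W\rangle|\le2\alpha d\,\|c(W)\|_\infty=\|c(W)\|_\infty/25.\tag{5}$$
By solving $2d$ semidefinite programs, check whether $\|c(W)\|_\infty\le5\langle\widehat M,W\rangle$ on all of $\mathcal W$. If so, stop.

Otherwise, one of the linear functionals $\pm c_i(W)-4\langle\widehat M,W\rangle$ is at least $1/\kappa$ somewhere on $\mathcal W$. Lemma 5 then gives $K$ with $\|c(W_K)\|_\infty>4\langle\widehat M,W_K\rangle$. By (5), $\mathcal C(K)\le0.29\,\|c(W_K)\|_\infty$. So $\hat c=\mathsf{Cost}(K,\alpha)$ is at most $\|c(W_K)\|_\infty/3$.

For the index $i$ that maximizes $|c_i(W_K)|$, replace $(\Phi_i,y_i)$ by $(\phi(W_K)/\hat c,\ 1)$. This preserves the invariant and multiplies the absolute determinant of the basis by at least $3$. Every basis element has Frobenius norm at most $2\kappa$, so the determinant stays between $\lambda^d$ and $(2\kappa)^d$. It follows that the functionals $c_i$ are tame, as Lemma 5 requires, and that there are $\mathcal O(d\log(d\Lambda))$ rounds.

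At termination, (5) and the stopping rule give $\|c(W)\|_\infty\le7\langle M,W\rangle$ on $\mathcal W$. Now measure each policy in the basis again with tolerance $\beta$. This determines each $\langle M,\Phi_i\rangle$ to within $2\beta$. Refit $\widehat M$ with this tolerance. With $\varrho=28\beta d=\sqrt\epsilon/6$, we obtain
$$|\langle\widehat M-M,W\rangle|\le\varrho\,\langle M,W\rangle\qquad\text{for all }W\in\mathcal W.\tag{6}$$

**From estimation error $\sqrt\epsilon$ to suboptimality $\epsilon$.** Return the optimal policy $\widehat K$ for $\widehat M$, and let $\Delta=\mathcal C(\widehat K)-\mathcal C^*$. We may assume $\Delta>0$. Since $\operatorname{tr}W_{\widehat K}\le\kappa^2\operatorname{tr}W_{K_0}\le\kappa^4$, inequality (6) applies to $W_{\widehat K}$, and likewise to $W_{K^*}$. It shows that $\Delta\le\mathcal C^*$.

For each initial state $e_1,\dots,e_m$, combine the state-control trajectories of $K^*$ and $\widehat K$ with weights $1-t$ and $t$. For every real $t$, the result is again a trajectory of the system. Let $W(t)$ be the sum of the outer products of its state-control vectors, over all times and all $m$ initial states.

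The matrix $W(t)$ is positive semidefinite, is quadratic in $t$, and satisfies the linear constraint defining $\mathcal W$. Since $K^*$ is optimal among all trajectories,
$$\langle M,W(t)\rangle=\mathcal C^*+t^2\Delta.$$
Put $t_0=\sqrt{\mathcal C^*/\Delta}\ge1$. For $|t|\le t_0$ we have $\operatorname{tr}W(t)\le2\kappa^2$, so $W(t)\in\mathcal W$.

Write $\langle M-\widehat M,W(t)\rangle=q_0+q_1t+q_2t^2$. Applying (6) at $t=0$ and $t=\pm t_0$ gives $|q_1|\le2\varrho\,\mathcal C^*/t_0$ and $|q_2|\le3\varrho\,\mathcal C^*/t_0^2$. Optimality of $\widehat K$ for $\widehat M$ now gives
$$\Delta\le q_1+q_2\le5\varrho\sqrt{\mathcal C^*\Delta}.$$
Hence $\Delta\le25\varrho^2\mathcal C^*\le\epsilon\,\mathcal C^*$. ∎

### 4.4 Proof of Theorem 2

We construct two families that look alike near $K_0=0$. In the first, the learner must move far from $K_0$. In the second, moving far destabilizes the system.

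Let $L=\kappa/3$. Let $r\ge1$ be a universal constant fixed below, and let $\mathcal B=\{K:\|K\|\le r\}$. The *reference oracle* answers every query with an independent copy of $L\chi^2_2$. Let $\pi_0$ be the probability that the algorithm, run against this oracle, queries a policy outside $\mathcal B$.

Suppose that $P\succeq0$ and $\|P-L\Pi\|\le L\vartheta$ for an orthogonal projector $\Pi$ of rank two. Then
$$d_{\rm TV}\big(s_0^\top Ps_0,\ L\chi_2^2\big)\le C\vartheta.\tag{7}$$
Indeed, $P/L$ has eigenvalues $1+\mathcal O(\vartheta)$, $1+\mathcal O(\vartheta)$ and $\mathcal O(\vartheta)$. Rescaling two Gaussian variables costs $\mathcal O(\vartheta)$ in total variation. So does shifting the exponential variable $\chi_2^2$ by an independent nonnegative amount with mean $\mathcal O(\vartheta)$. Below, $P_K$ denotes the matrix with $Y=s_0^\top P_Ks_0$.

**Target instances.** For $\sigma=\pm1$, let
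$$A=e_1e_2^\top,\qquad B=\sigma I/L,\qquad Q=\operatorname{diag}(L,1,1),\qquad R=I/L.$$
The condition number is at most $\kappa$. The policy $\sigma(L/2)e_1e_2^\top$ costs $3L/2+2$, whereas every policy with $\sigma K_{12}\le0$ costs at least $2L$. So success requires $\sigma\widehat K_{12}>0$.

For $K\in\mathcal B$, we have $A_K=A+\mathcal O(1/L)$ and $A_K^2=\mathcal O(1/L)$. Hence $P_K=L\operatorname{diag}(1,1,0)+\mathcal O(1)$. By (7), the run can be coupled with the reference run until it leaves $\mathcal B$, except with probability $CN/L$. Adding the success probabilities for the two signs gives $3/2\le1+\pi_0+2CN/L$. That is,
$$\pi_0\ge\tfrac12-2CN/L.\tag{8}$$

**Trap instances.** Let $a,b$ be independent uniform unit vectors in $\mathbb R^3$. Let $U$ map $a^\perp$ isometrically onto $b^\perp$, with $Ua=0$. Set
$$A=0,\qquad B=ba^\top+U/L,\qquad Q=bb^\top+L(I-bb^\top),\qquad R=I.$$
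Again the condition number is at most $\kappa$.

In $\mathbb R^3$, a coordinate of a uniform unit vector is uniform on $[-1,1]$. So there is a constant $c_0>0$ such that, for each fixed $K$, we have $|a^\top Kb|\ge c_0\|K\|$ with probability at least $0.99$. Set $r=6/c_0$. Since $|\operatorname{tr}(BK)|\ge|a^\top Kb|-2\|K\|/L$, each fixed $K\notin\mathcal B$ has $|\operatorname{tr}A_K|>3$, and is thus unstable, with probability at least $0.99$.

Now fix $K\in\mathcal B$, and let $h=1-|a^\top Kb|$. Given $b$, the variable $a^\top Kb$ is uniform on a symmetric interval. Hence $h$ has density at most $2$ on $(-\infty,1/2]$. Write $y_t=|b^\top s_t|$ and $w_t=\|(I-bb^\top)s_t\|$. Then
$$|y_{t+1}-(1-h)y_t|\le rw_t,\qquad w_{t+1}\le\tfrac rL(y_t+w_t).$$

If $h\le-4r^2/L$, then $y_t-2rw_t$ is nondecreasing. Starting from $s_0=b$ shows that $K$ is unstable.

If $h\ge4r^2/L$, then $y_t+2rw_t$ contracts by a factor $1-h/4$ at each step. So $\sum_t\|s_t\|^2\le C\|s_0\|^2/h$, and therefore $\|P_K-L(I-bb^\top)\|\le C/h$.

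Let $e(K;a,b)$ be the total variation distance between the trap and reference observations if $K$ is stable, and zero otherwise. The two cases above and (7) give, for each $K\in\mathcal B$,
$$\mathbb E\,e(K;a,b)\le\mathbb P\Big\{|h|\le\frac{4r^2}L\Big\}+\mathbb E\Big[\frac{C}{Lh};\ h\ge\frac{4r^2}L\Big]\le\frac{C\log L}L.$$

The reference run is independent of $(a,b)$. Couple the trap run with it until the first query that is unstable or outside $\mathcal B$. Averaged over $(a,b)$, this coupling fails with probability at most $CN\log L/L$. So the trap run makes an unstable query with average probability at least $0.99\,\pi_0-CN\log L/L$. By assumption (ii), this is at most $1/4$. Together with (8), this gives $N\ge cL/\log L$. ∎

### 4.5 Proof of Theorem 3

For $L\ge1$ and $w\in[0,1]$, take
$$A=2,\quad B=(1,0),\quad Q=1,\quad R=I+L(-w,1)^\top(-w,1),\quad K_0=(2,0)^\top.$$
The condition number is at most $9L$. A policy $K=(K_1,K_2)^\top$ is stable if and only if $1<K_1<3$, whatever the value of $w$. Its observed cost is $\mathcal C_w(K)s_0^2$, where
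$$\mathcal C_w(K)=\frac{1+\|K\|^2+L(K_2-wK_1)^2}{1-(2-K_1)^2}.$$
The policy $(2,2w)^\top$ shows that $\mathcal C_w^*\le9$.

First let $L=1$ and $w\in\{0,10\sqrt\epsilon\}$. Minimizing over $K_2$ shows that $\mathcal C_w(K)-\mathcal C_w^*\ge2(K_2/K_1-w/2)^2$. So no policy is $(1+\epsilon)$-optimal for both instances. The two cost functions have ratio $1+\mathcal O(\sqrt\epsilon)$ uniformly in $K$, and this ratio lies in $[1/3,3]$. Each query therefore contributes $\mathcal O(\epsilon)$ to the Kullback–Leibler divergence. Pinsker's inequality gives $N\ge c/\epsilon$.

Next let $L=\kappa/9$, and draw $w$ uniformly from a grid with spacing $9/\sqrt L$. A $2$-optimal policy satisfies $|K_2/K_1-w|\le\sqrt{18/L}$, so it identifies $w$. Unstable queries carry no information. For a stable query, $\log Y-\log\mathcal C_0(K)$ is the sum of the independent noise $\log s_0^2$ and a term bounded by $\log(1+2L)$.

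The noise has finite variance and finite differential entropy. The Gaussian maximum-entropy bound thus limits the mutual information per query to $\log\log L+C$. Fano's inequality gives $N\ge c\log L/\log\log L$. ∎

## 5 Discussion

For controllable systems, the polynomial dependence on conditioning in derivative-free LQR comes from the requirement of stability. Without that requirement, scalar costs reveal the dynamics to exponential precision, and the remaining statistical problem has no system-dependent constant.

Theorem 1 has two limitations. First, it counts rollouts, as in [15], and does not improve total simulation time. Policies close to the boundary need long rollouts. Appendix C shows that finite ones suffice under random initialization, but the resulting length is polynomial in $\kappa$ only for fixed dimension. We do not know whether logarithmically many queries suffice when rollouts are aborted at a constant multiple of the initial cost.

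Second, the theorem assumes controllability, whereas [15] needs only a stable initial policy. The controllability margin enters only through its logarithm, but our proof does not cover uncontrollable modes. The optimal dependence on dimension, and the optimal power of $\kappa$ for stable methods, also remain open.

## Appendix A. Geometry of the Hurwitz cone

### A.1 Proof of Lemma 3

**(a)** Suppose that $p\in\partial\mathcal H$ and $p_0p_m\ne0$. Then $p$ has a pair of nonzero imaginary roots, so $p=\psi_F(w,q)$ with $w\in(0,1)$. One of $w$ and $1-w$ is at least $1/2$. Dividing from the corresponding end shows that $q$ is tame. If $p_0p_m=0$, the first claim is immediate.

The divisibility claim is clear for the linear walls. Over $\mathbb C$, the image of $\psi_F$ contains every $p$ with $F(p)=0$ and $p_m\,p(1)\ne0$. This is a nonempty Zariski-open subset of an irreducible hypersurface, which proves the claim for $F$.

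**(b)** Let $Z\in\mathfrak g_{\{F\}}$ and $p=(\zeta^2-t)q$. For generic $(t,q)$ we have $\nabla F(p)\ne0$. The kernel of $\nabla F(p)$ is then the hyperplane spanned by $q$ and the multiples of $\zeta^2-t$. Hence $Zp$ and $q$ are parallel modulo $\zeta^2-t$. By continuity this holds for all $(t,q)$.

Fix $t$. The two remainders are linear maps from $q$ to $\mathbb R^2$ with identically vanishing determinant. The second map is onto, because $m\ge3$. So the first is a scalar multiple of the second, with a scalar that depends only on $t$. Taking $q=\zeta^j$ and $t=\zeta^2$ gives
$$Z[\zeta^{j+2}]-\zeta^2Z[\zeta^j]=\varphi(\zeta)\,\zeta^j\qquad(0\le j\le m-2)\tag{9}$$
for an even function $\varphi$. The case $j=0$ shows that $\varphi$ is a polynomial, and the case $j=m-2$ shows that $\deg\varphi\le4$. For $r\in\{0,1\}$, induction gives
$$Z[\zeta^{2i+r}]=\zeta^{2i}Z[\zeta^r]+i\,\zeta^{2i+r-2}\varphi.\tag{10}$$
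Choosing $2i+r\in\{m-1,m\}$ yields $\deg Z[\zeta^r]\le3+r$. So $Z$ is determined by $(Z[1],Z[\zeta],\varphi)$, which has at most $4+5+3$ parameters.

**(c)** If $F\notin J$ and $m\ge2$, take $Zp=p_0\zeta$.

If $p_0\notin J$, take $Zp=p_{\rm od}(\zeta^2)$. Then $Z^2=0$ and $(Zp)_m=0$. Also, $Z$ commutes with multiplication by even polynomials, so $I+tZ$ preserves the image of $\psi_F$.

If $p_m\notin J$, conjugate the previous map by the reversal of coefficients. Reversal swaps $p_0$ and $p_m$ and preserves the image of $\psi_F$.

**(d)** For $m\le2$, the walls are the coordinate hyperplanes and the claim is clear. Let $m\ge3$. Tangency to $p_0$ means that $Z[\zeta^j]$ vanishes at $0$ for all $j\ge1$. Thus $\zeta$ divides $Z[\zeta]$ and $\zeta^2$ divides $\varphi$. By (10), $\zeta^j$ divides $Z[\zeta^j]$.

By reversal, tangency to $p_m$ gives $\deg Z[\zeta^j]\le j$. So $Z$ is diagonal, and (9) gives the claim about differences. Finally, $\operatorname{diag}(0,\dots,m)$ generates the flow $p(\zeta)\mapsto p(e^t\zeta)$, which preserves every wall. ∎

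### A.2 Proof of Lemma 4

Let $\Psi_G$ be $T^{-1}\psi_G$ followed by the orthogonal projection onto $v^\perp$. It maps between spaces of dimension $m$, and its derivatives are tame on the relevant tame ball. The segment can contain $T^{-1}\psi_G(\theta)$ only if the projection of $x+\xi$ equals $\Psi_G(\theta)$. That projection has a tame density. So it suffices to show that the bad parameters have an image of small volume under $\Psi_G$. For part (a), this follows from (F3).

For part (b), note that $D$ is squarefree. So for each wall $G$, some partial derivative $\partial_iD$ is not divisible by $G$. By Lemma 3(a), $\partial_iD\circ\psi_G$ is a nonzero integer polynomial. Part (a) then shows that $\|\nabla\widetilde D\|$ is at least a margin at all boundary points on the segment.

Where $\nabla\widetilde D\ne0$, the derivative of $T^{-1}\psi_G$ takes values in $(\nabla\widetilde D)^\perp$. On this hyperplane, the projection onto $v^\perp$ has Jacobian $|\partial_v\widetilde D|/\|\nabla\widetilde D\|$. By the area formula, the parameters at which this ratio is at most $\tau'$ have an image of volume $\mathcal O^*(\tau')$. Taking $\tau'$ to be a small margin completes the proof. ∎

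## Appendix B. Properties of controllable systems

### B.1 Proof of Lemma 2

Let $h(K,u)=\det[b,A_Kb,\dots,A_K^{m-1}b]$. By (F3), it suffices to show that $\|h\|$ is a margin. For this it is enough to find one tame *complex* point at which $|h|$ is a margin.

Let $K$ be complex with $\|K\|\le m$, and let $l^*A_K=\lambda l^*$ with $\|l\|=1$. Then
$$l^*A^jB=\lambda\,l^*A^{j-1}B+l^*BKA^{j-1}B.$$
By induction, $\|l^*A^jB\|=\mathcal O^*(\|l^*B\|)$ for $j<m$. Definition 1 therefore gives $\|l^*B\|\ge\mu$ for a margin $\mu$.

For $t\in[0,1]$, replace $K$ by $K+tB^*ll^*/\|B^*l\|$. This moves $\lambda$ to $\lambda-t\|B^*l\|$. It fixes the other eigenvalues, because the action on the invariant subspace $l^\perp$ is unchanged. Some choice of $t$ puts the moved eigenvalue at distance at least $\mu/(2m)$ from the other $m-1$.

Starting from $K=0$, move each eigenvalue once. We obtain $K$ with $\|K\|\le m$ whose eigenvalues $\lambda_i$ are separated by $\mu/(2m)$. Let $l_i$ be the unit left eigenvectors. A random choice shows that some unit vector $u$ has $|l_i^*Bu|\ge\mu/\mathrm{poly}(m,k)$ for all $i$.

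Multiply the matrix defining $h$ on the left by the matrix with rows $l_i^*$, whose determinant is at most $1$ in absolute value. The product is a row-scaled Vandermonde matrix, so
$$|h(K,u)|\ge\prod_i|l_i^*Bu|\,\prod_{i<j}|\lambda_i-\lambda_j|.$$
The right-hand side is a margin. ∎

### B.2 Proof of Lemma 5

Set $K=-W_{as}W_{ss}^{-1}$, and write the Schur complement as $W_{aa}-KW_{ss}K^\top=\sum_{i\le k}u_iu_i^\top$. The constraint defining $\mathcal W$ becomes
$$W_{ss}=I+A_KW_{ss}A_K^\top+\sum_iBu_iu_i^\top B^\top.$$
So $K$ is stable. By Parseval's identity, $W=W_K+\sum_iW^{K,u_i}$, where
$$W^{K,u}=\frac1{2\pi}\int_0^{2\pi}\frac{y(e^{i\theta})\,y(e^{i\theta})^*}{|\chi(e^{i\theta})|^2}\,d\theta,\qquad y(z)=\begin{bmatrix}g(z)\\\chi(z)u-Kg(z)\end{bmatrix},$$
with $\chi$ and $g$ as in (1). Since $W_K\preceq W$, the policy $K$ has tame cost. If $\langle E,W_K\rangle>0$, we are done.

Otherwise $\langle E,W^{K,u}\rangle$ is a margin for some $u=u_i$. Perturb $(K,u)$ at random by a small margin. The argument of (F2) shows that this property persists, and the conclusion of Lemma 2 now holds as well. Since $1/|\chi|$ is tame on the unit circle, the trigonometric polynomial $y^*Ey$ is at least a margin at some angle $\theta$.

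By (1), replacing $K$ by $K'=K+ul^\top$ leaves the polynomial $y$ unchanged. It also lets us assign any conjugation-invariant spectrum in the unit disc with a tame $l$. We will place a resonance at $\lambda=\rho e^{i\theta}$ with $\rho\in[1/2,1)$. When $1-\rho$ is a small margin, $y(\lambda)^*Ey(\lambda)$ is at least a margin that does not depend on $\rho$.

If $m=1$, then $y^*Ey$ is affine in $\cos\theta$ on the circle, so we may take $\theta\in\{0,\pi\}$. Assigning the eigenvalue $\lambda$ makes $W_{K'}$ a positive multiple of $y(\lambda)y(\lambda)^\top$, and we are done.

If $m\ge2$, move $\theta$ slightly so that $|\sin\theta|$ is a margin, and assign the spectrum $\lambda,\bar\lambda,0,\dots,0$. The spectral projector for $\lambda$ is
$$\Pi=\frac{\operatorname{adj}(\lambda I-A_{K'})}{\lambda^{m-2}(\lambda-\bar\lambda)}.$$
It is tame uniformly in $\rho$, and $A_{K'}^t=\lambda^t\Pi+\bar\lambda^t\bar\Pi$ for $t\ge m$. Since $|1-\lambda^2|\ge\rho^2\sin^2\theta$, summing geometric series gives
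$$X_{K'}=\frac{2\operatorname{Re}(\Pi\Pi^*)}{1-\rho^2}+\mathcal O^*(1),$$
uniformly in $\rho$. The projector $\Pi$ has rank one, its range is spanned by $g(\lambda)$, and $\|\Pi\|_F\ge1$. Moreover, $y(\lambda)=(g(\lambda),-K'g(\lambda))$. Therefore
$$\langle E,W_{K'}\rangle=\frac{2\|\Pi\|_F^2}{\|g(\lambda)\|^2}\cdot\frac{y(\lambda)^*Ey(\lambda)}{1-\rho^2}+\mathcal O^*(1).$$
This is positive when $1-\rho$ is a sufficiently small margin. In both cases, $K'$ has tame cost by (F1). ∎

## Appendix C. Computation and finite rollouts

**Computation.** Algorithm 1 uses matrix factorizations, univariate root finding and semidefinite programs over tame sets. It also minimizes a quartic over a sphere in at most 12 variables. Each task is needed only to an accuracy that is a margin, so each takes $\mathrm{poly}(m,k,\log\Lambda)$ operations. For the semidefinite programs this follows from the ellipsoid method [10], and for the quartic it follows from real algebraic algorithms in fixed dimension [18].

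Section 4.3 treats the semidefinite programs as solved exactly, but its constants leave room for errors of this size. The set $\mathcal W$ has a relative interior ball whose radius is a margin, centered at $W_{K_0}+\sum_iW^{K_0,te_i}$ for a small margin $t$. The fitting problems have such a ball once their constraints are relaxed by a small margin. The final policy is $-W_{as}W_{ss}^{-1}$, where $W$ minimizes $\langle\widehat M,W\rangle$ over $\mathcal W$.

**Finite rollouts.** Under random initialization, infinite values need never be observed. Each point that a bisection can visit is one of a tame number of fixed translates of a random vector with tame density. The same holds for the ordering tests after a random perturbation of size $\eta$. By (F3), with high probability $|\widetilde D|$ is at least a margin at all of these points. By (3) and (F1), every queried policy is then either unstable or has cost at most some tame number $\Gamma$.

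An unstable policy has $\mathbb EY_H\ge H/\kappa$. By the proof of Lemma 1, it satisfies $Y_H\ge H/(2\kappa)$ with probability at least $1/(4\nu)$. A policy of cost at most $\Gamma$ does so with probability at most $2\kappa\Gamma/H$, and its relative truncation bias is at most $(1-1/(\kappa\Gamma))^H$. Theorem 1 therefore holds with rollouts of length $H=\nu\Lambda^{\mathrm{poly}(m,k)}$, with this threshold test used in $\mathsf{Stable}$.
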